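# Sparsity Is Universal for Small Convex Regularizers: Time–Data Tradeoffs in Approximate Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that convex regularizers built from a moderate number of small constraints can exploit little besides sparsity. Consider a regularizer on $\mathbb R^d$ described, with arbitrary auxiliary variables, by $N\ge d$ constraints. Each is either a convex condition on at most $b$ affine forms or a linear matrix inequality of order at most $b$. For each sample size $m$, we construct a dictionary with $O(Nb^2)$ atoms. For each signal in the unit ball, with high probability, $\ell_1$-constrained least squares in this dictionary matches the error that the regularizer attains from $m$ Gaussian measurements, up to an additive $\varepsilon$. It uses $O(\varepsilon^{-2}bm\log^2(bN))$ measurements. Ties among the regularizer's minimizers are broken by least norm. The factor $b$ is necessary up to logarithms. We deduce upper and lower bounds on the best tradeoff between program size and sample size for symmetric signal models. For rank-one tensors of high order, the bounds determine the tradeoff curve to leading exponential order.

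## 1 Introduction

Suppose that we observe $\boldsymbol z=\boldsymbol A\boldsymbol x+\boldsymbol e$, where $\boldsymbol x\in\mathbb R^d$ is a structured signal and $\boldsymbol A\in\mathbb R^{m\times d}$ has independent standard Gaussian entries. A regularized estimator takes the form

$$\hat{\boldsymbol x}\in\arg\min_{\boldsymbol y}\ f(\boldsymbol y)+\ell(\boldsymbol A\boldsymbol y-\boldsymbol z).\tag{1}$$

Here $f$ is a closed proper convex function chosen independently of $\boldsymbol A$. The loss $\ell:\mathbb R^m\to[0,\infty]$ is any function with $\ell(\mathbf 0)=0$, so equality constraints are included. Throughout, $\hat{\boldsymbol x}$ denotes a minimizer with finite objective value and least Euclidean norm.

Bruer, Tropp, Cevher, and Becker [1] showed that excess measurements can pay for a smoother $f$, and hence a cheaper program. Their examples are the $\ell_1$ norm and the Schatten 1-norm. This raises the question of how good a tradeoff is possible when we may choose *any* regularizer within a computational budget. The candidates include total variation, analysis and group norms, entropies, input-convex neural networks, and all their sums and infimal convolutions.

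We measure the budget by the number $N$ and order $b$ of the constraints that describe $f$. We find that the first example of [1], with a suitable dictionary, is universal at fixed accuracy, up to factors of $b$ and $L:=\log(bN)$. All signals below lie in the unit ball.

- **Small statistical dimension forces sparsity.** One dictionary represents every signal whose descent cone has statistical dimension $\delta$ with coefficients of $\ell_1$ norm $O(\sqrt{bL(1+\delta)})$. The dual-smoothed $\ell_1$ program recovers all such signals approximately (Theorem 3.3).
- **Sparse recovery matches every such regularizer.** With high probability, for data of the natural scale, every estimate (1) of norm at most $2$ is compressible in a fixed dictionary. As a result, $\ell_1$ recovery with $O(\varepsilon^{-2}bL^2m)$ measurements does as well as (1), up to an additive $\varepsilon$, signal by signal (Theorems 3.4 and 3.6).
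- **The optimal tradeoff can be estimated.** For symmetric signal models, it is governed by the largest conditional mean of the signal on a rare event (Theorem 4.1). Corollary 4.2 obtains an asymptotically exact curve for tensors.

These results concern approximate recovery, and they use program size as the proxy for time. We do not claim that the dictionary reproduces exact recovery. We also do not know whether the factors $L^2$ and $\varepsilon^{-2}$ are optimal.

### 1.1 Related work

Chandrasekaran and Jordan [2] proposed trading samples for time through weaker convex relaxations. Oymak, Recht, and Soltanolkotabi [3] obtained sharp convergence rates for a given constraint set. These papers, like [1], study specified regularizers through the geometry developed in [4, 5].

Converting a regularizer into a dictionary is the analysis-versus-synthesis problem of Elad, Milanfar, and Rubinstein [6]; see also [7]. Exact conversion can require exponentially many atoms. Representer theorems [8] and Talagrand's convex hull theorem [9] likewise give no polynomial bound on the dictionary. A classical positive case is the compressibility of images of small total variation in the Haar basis [10, 11]. Our results give a statement of this kind for every small convex program. They also show that dictionary learning, viewed in [12] as learning a special polyhedral regularizer, loses only logarithmic factors at fixed accuracy against general linear and second-order cone regularizers.

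The closest techniques are those of Fawzi [13] and Song and Parrilo [14]. They bound the size of approximations to the semidefinite cone by averaging a slack factorization [15, 16] and controlling the low-degree parts of its factors. We borrow this averaging idea. Our new step is to read the averaged identity as a sparse expansion, valid for an arbitrary set. Recent lower bounds such as [17] allow one large matrix inequality, but they concern specific combinatorial problems.

### 1.2 Roadmap and notation

Section 2 constructs the dictionary, Section 3 applies it to recovery, and Section 4 computes tradeoffs. Appendix A proves two lemmas.

We write $\mathbb B$ for the Euclidean unit ball and $\boldsymbol g$ for a standard Gaussian vector. The Gaussian width is $w(K):=\mathbb E\sup_{\boldsymbol y\in K}\langle\boldsymbol g,\boldsymbol y\rangle$. The descent cone $\mathcal D(f;\boldsymbol x)$ is generated by the vectors $\boldsymbol y-\boldsymbol x$ with $f(\boldsymbol y)\le f(\boldsymbol x)$. Its statistical dimension satisfies $w(\mathcal D\cap\mathbb B)^2\le\delta(\mathcal D)\le d$ [5].

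A *dictionary* is a matrix $\boldsymbol\Psi$ whose columns, or *atoms*, are unit vectors. We set
$$\|\boldsymbol y\|_{\boldsymbol\Psi}:=\inf\{\|\boldsymbol c\|_{\ell_1}:\boldsymbol\Psi\boldsymbol c=\boldsymbol y\},\qquad P(\boldsymbol\Psi,R):=\{\boldsymbol y:\|\boldsymbol y\|_{\boldsymbol\Psi}\le R\}.$$
The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

## 2 The geometry of small convex programs

This section shows that a convex set with a short description and small Gaussian width lies in a small $\ell_1$ ball of a short dictionary.

### 2.1 The size of a regularizer

**Definition 2.1 (Size).** A convex set $K\subset\mathbb R^d$ has *size* $(N,b)$ if $K=\pi(Q)$, where
$$Q=\{\boldsymbol u\in U:\ \Phi_i(\boldsymbol u)\in S_i\ \text{ for all } i\}.$$
Here $U$ is a finite-dimensional affine space, the maps $\pi$ and $\Phi_i$ are affine, and there are at most $N$ indices $i$. Each $S_i$ is either an arbitrary convex subset of $\mathbb R^{b}$ (a *local* constraint) or a positive semidefinite cone of order at most $b$ (a *matrix* constraint). A function has size $(N,b)$ if its epigraph does.

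We always take $N\ge d\ge2$ and $b\ge2$. Auxiliary variables and linear equations are free, and no assumption is made about conditioning.

The penalty $\|\boldsymbol D\boldsymbol y\|_{\ell_1}$, where $\boldsymbol D$ has $k$ rows, needs $O(k)$ constraints with $b=2$. So does a second-order cone of dimension $k$, and so does an input-convex network [18] with $k$ neurons. Adding the smoothing term $\frac\mu2\|\boldsymbol y\|^2$ or intersecting with a ball costs $d+1$ constraints. The Schatten 1-norm on $n\times n$ matrices has a description with $b=2n$.

### 2.2 A dictionary from averaged dual solutions

We need two lemmas. The first is the slack factorization of [15, 16], in a form that allows local constraints.

**Lemma 2.2 (Dual certificates).** *Let $K$ be nonempty and bounded, with size $(N,b)$ and support function $h$. Then $K$ has a description of size $(N,b)$ for which*
$$h(\boldsymbol g)-\langle\boldsymbol g,\pi(\boldsymbol u)\rangle=\sum_i\lambda_{i,\boldsymbol g}(\Phi_i(\boldsymbol u))\qquad\text{for all }\boldsymbol g\in\mathbb R^d,\ \boldsymbol u\in Q.\tag{2}$$
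*Each $\lambda_{i,\boldsymbol g}$ is affine, nonnegative on $S_i$, and Borel in $\boldsymbol g$. For a matrix constraint, $\lambda_{i,\boldsymbol g}=\langle\boldsymbol Y_i(\boldsymbol g),\cdot\rangle$ with $\boldsymbol Y_i(\boldsymbol g)\succeq\mathbf 0$, and $\Phi_i(Q)$ contains a positive definite matrix.*

The second is a matrix form of the level-one inequality. Its proof combines the standard entropy approach to that inequality (see [19]) with Tropp's use of Lieb's concavity theorem [20].

**Lemma 2.3 (Linear part of a positive matrix function).** *Let $\boldsymbol F(\boldsymbol g)$ be a measurable positive semidefinite matrix function of order $k$. Assume that $\mathbb E\boldsymbol F\preceq\mathbf I$ and $\|\boldsymbol F(\boldsymbol g)\|\le\Lambda\|\boldsymbol g\|$ almost surely, with $\Lambda\ge1$. Then the matrices $\boldsymbol T_j:=\mathbb E[g_j\boldsymbol F(\boldsymbol g)]$ satisfy*
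$$\sum_{j=1}^d\|\boldsymbol T_j\|_{\mathrm F}^2\le4k\log(\mathrm e\Lambda d).$$

**Theorem 2.4 (Structure of small convex sets).** *Let $K\subset\mathbb B$ be a nonempty convex set of size $(N,b)$. There is a dictionary $\boldsymbol\Psi$ with at most $Nb^2$ atoms such that*
$$\|\boldsymbol y\|_{\boldsymbol\Psi}\le4\,(1+w(K))\sqrt{b\log(6bNd)}\qquad\text{for all }\boldsymbol y\in K.$$

*Proof.* Put $L_0:=\log(6bNd)$, and use the description from Lemma 2.2. Since $K\subset\mathbb B$, each summand in (2) lies in $[0,2\|\boldsymbol g\|]$. For $\boldsymbol u\in Q$, define
$$\omega_i(\boldsymbol u):=\mathbb E\,\lambda_{i,\boldsymbol g}(\Phi_i(\boldsymbol u)),\qquad\boldsymbol v_i(\boldsymbol u):=\mathbb E\big[\lambda_{i,\boldsymbol g}(\Phi_i(\boldsymbol u))\,\boldsymbol g\big].$$
Also set $\boldsymbol y_0:=\mathbb E[h(\boldsymbol g)\boldsymbol g]$. Gaussian integration by parts gives $\boldsymbol y_0=\mathbb E\nabla h(\boldsymbol g)$, so $\|\boldsymbol y_0\|\le1$. Averaging (2) against $1$ and against $\boldsymbol g$ yields
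$$\sum_i\omega_i(\boldsymbol u)=w(K),\qquad\pi(\boldsymbol u)=\boldsymbol y_0-\sum_i\boldsymbol v_i(\boldsymbol u).\tag{3}$$
For each $i$, we will find at most $b(b+1)/2$ atoms, independent of $\boldsymbol u$, in which $\boldsymbol v_i(\boldsymbol u)$ has an expansion of $\ell_1$ norm at most
$$3\sqrt{bL_0}\,\big(\omega_i(\boldsymbol u)+1/N\big).\tag{4}$$

*Local constraints.* Apply Lemma 2.3 with $k=1$ and $\Lambda=2N$ to the function $\lambda_{i,\boldsymbol g}(\Phi_i(\boldsymbol u))/(\omega_i(\boldsymbol u)+1/N)$. We obtain
$$\|\boldsymbol v_i(\boldsymbol u)\|\le2\sqrt{L_0}\,(\omega_i(\boldsymbol u)+1/N).$$
The vector $\boldsymbol v_i(\boldsymbol u)$ is an affine function of $\Phi_i(\boldsymbol u)$, so it stays in a fixed subspace of dimension at most $b+1\le b(b+1)/2$. Take an orthonormal basis of that subspace as the atoms. Since $2\sqrt{b+1}\le3\sqrt b$, the bound (4) follows.

*Matrix constraints.* We first rescale, in the spirit of [21]. The set
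$$\mathcal Y:=\{\boldsymbol Y\succeq\mathbf 0:\ \langle\boldsymbol Y,\Phi_i(\boldsymbol u)\rangle\le1\text{ for all }\boldsymbol u\in Q\}$$
is convex. It is compact because $\Phi_i(Q)$ contains a positive definite matrix. Moreover, $\boldsymbol Y_i(\boldsymbol g)\in2\|\boldsymbol g\|\mathcal Y$.

Let $E$ be the span of the ranges of the members of $\mathcal Y$. If $E=\{\mathbf 0\}$, then $\boldsymbol v_i=\mathbf 0$. Otherwise, compress all matrices to $E$, and let $\boldsymbol Y_0$ maximize the determinant over $\mathcal Y$. This matrix is positive definite. First-order optimality gives $\operatorname{tr}(\boldsymbol Y_0^{-1}\boldsymbol Y)\le b$, and hence $\boldsymbol Y\preceq b\boldsymbol Y_0$, for every $\boldsymbol Y\in\mathcal Y$. Define
$$\boldsymbol W:=\mathbb E\boldsymbol Y_i(\boldsymbol g)+\boldsymbol Y_0/N,\qquad\boldsymbol F(\boldsymbol g):=\boldsymbol W^{-1/2}\boldsymbol Y_i(\boldsymbol g)\boldsymbol W^{-1/2},\qquad\boldsymbol Z(\boldsymbol u):=\boldsymbol W^{1/2}\Phi_i(\boldsymbol u)\boldsymbol W^{1/2}.$$
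Then $\mathbb E\boldsymbol F\preceq\mathbf I$ and $\|\boldsymbol F(\boldsymbol g)\|\le2bN\|\boldsymbol g\|$. In addition,
$$\|\boldsymbol Z(\boldsymbol u)\|_{\mathrm F}\le\operatorname{tr}\boldsymbol Z(\boldsymbol u)\le\omega_i(\boldsymbol u)+1/N.$$

With $\boldsymbol T_j$ as in Lemma 2.3, set $\mathcal T(\boldsymbol Z):=(\langle\boldsymbol T_j,\boldsymbol Z\rangle)_{j\le d}$, so that $\boldsymbol v_i(\boldsymbol u)=\mathcal T(\boldsymbol Z(\boldsymbol u))$. Let $(\boldsymbol H_\alpha)$ be an orthonormal basis of the symmetric matrices on $E$. As atoms, take the nonzero vectors $\mathcal T(\boldsymbol H_\alpha)$, normalized. By Cauchy–Schwarz and Lemma 2.3, the resulting expansion has $\ell_1$ norm
$$\sum_\alpha|\langle\boldsymbol Z(\boldsymbol u),\boldsymbol H_\alpha\rangle|\,\|\mathcal T(\boldsymbol H_\alpha)\|\le\|\boldsymbol Z(\boldsymbol u)\|_{\mathrm F}\Big(\sum_j\|\boldsymbol T_j\|_{\mathrm F}^2\Big)^{1/2}\le2\sqrt{bL_0}\,(\omega_i(\boldsymbol u)+1/N).$$
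This proves (4).

Finally, collect all these atoms and one more for $\boldsymbol y_0$. Their number is at most $1+Nb(b+1)/2\le Nb^2$. Summing (4) and using (3), we find that $\|\pi(\boldsymbol u)\|_{\boldsymbol\Psi}\le1+3\sqrt{bL_0}\,(w(K)+1)$. □

For a linear program, the construction is simple. Each inequality contributes the average of the Gaussian objective vectors, weighted by that inequality's optimal multiplier.

**Remark 2.5 (Computing the dictionary).** When all constraints are local, polynomially many exact dual solutions suffice. Replace the expectations defining $\boldsymbol y_0$ and the $\boldsymbol v_i$ by averages over $T$ samples. For fixed $i$, the functions $\boldsymbol g\mapsto\lambda_{i,\boldsymbol g}(\Phi_i(\boldsymbol u))$ form a bounded family in a space of dimension at most $b+1$. Choosing a basis of nearly maximal volume from the family expresses all its members with coefficients in $[-2,2]$. The second moment bound for each basis function then shows that the summed sampling errors, maximized over $\boldsymbol u$, have mean $O(Nbd/\sqrt T)$. For $T=CN^2b^2d^3$, they total at most $d^{-1/2}$ with probability $0.9$. Adding the $d$ coordinate vectors as atoms absorbs this error, and the bound on $\|\boldsymbol y\|_{\boldsymbol\Psi}$ changes only by a constant factor.

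## 3 Universality of sparse recovery

This section turns Theorem 2.4 into recovery guarantees. We rely on two standard results about a Gaussian matrix $\boldsymbol A\in\mathbb R^{m\times d}$.

**Fact 3.1 (Matrix deviation [22]).** *Let $T\subset\rho\mathbb B$ and $t\ge1$. With probability at least $1-2\mathrm e^{-t^2}$,*
$$\sup_{\boldsymbol p\in T}\big|\,\|\boldsymbol A\boldsymbol p\|-\sqrt m\,\|\boldsymbol p\|\,\big|\le C\,(w(T)+t\rho).$$

**Fact 3.2 (Gaussian images of wide sets [23]).** *Let $K\subset\rho\mathbb B$ be compact and convex, and let $t\ge0$. With probability at least $1-\mathrm e^{-t^2/2}$,*
$$\min_{\|\boldsymbol v\|=1}\max_{\boldsymbol y\in K}\langle\boldsymbol v,\boldsymbol A\boldsymbol y\rangle\ge w(K)-\rho\sqrt m-\rho t.$$
*When the right side is positive, $\boldsymbol AK$ therefore contains the centered ball of that radius.*

Fact 3.2 is Gordon's min–max inequality combined with Gaussian concentration. We also use the bound $w(P(\boldsymbol\Psi,R))\le R\sqrt{2\log(2M)}$ for a dictionary with $M$ atoms.

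### 3.1 Statistical dimension controls sparsity

The calculations in [1] show that sparse signals have descent cones of small statistical dimension. Here is a converse that holds for every small regularizer.

**Theorem 3.3 (Recoverable signals are compressible).** *Let $f$ be a proper convex function of size $(N,b)$. There is a dictionary $\boldsymbol\Psi$ with at most $CNb^2\log d$ atoms such that every $\boldsymbol x\in\mathbb B\cap\operatorname{dom}f$ satisfies*
$$\|\boldsymbol x\|_{\boldsymbol\Psi}\le R(\boldsymbol x):=C\sqrt{bL\,\big(1+\delta(\mathcal D(f;\boldsymbol x))\big)}.$$
*Furthermore, let $\boldsymbol A'\in\mathbb R^{m'\times d}$ be Gaussian. With probability at least $1-N^{-10}$, for all such $\boldsymbol x$ and all $\mu\ge0$, every solution $\boldsymbol c_\mu$ of*
$$\text{minimize}\quad\|\boldsymbol c\|_{\ell_1}+\frac\mu2\|\boldsymbol c\|^2\quad\text{subject to}\quad\boldsymbol A'\boldsymbol\Psi\boldsymbol c=\boldsymbol A'\boldsymbol x$$
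*obeys $\|\boldsymbol\Psi\boldsymbol c_\mu-\boldsymbol x\|\le C\,(1+\mu R(\boldsymbol x))\,R(\boldsymbol x)\sqrt{L/m'}$.*

*Proof.* For $\boldsymbol x\in\mathbb B\cap\operatorname{dom}f$, put $K(\boldsymbol x):=\{\boldsymbol y\in\mathbb B:f(\boldsymbol y)\le f(\boldsymbol x)\}$. Since $K(\boldsymbol x)-\boldsymbol x\subset\mathcal D(f;\boldsymbol x)\cap2\mathbb B$, its width is at most $2\,\delta(\mathcal D(f;\boldsymbol x))^{1/2}$.

For $0\le j\le\lceil\log_2(d+1)\rceil$, let $K_j$ be the union of those $K(\boldsymbol x)$ with $1+\delta(\mathcal D(f;\boldsymbol x))\le2^j$. Discard empty unions. The sets in each union are nested, so monotone convergence gives $w(K_j)\le2\cdot2^{j/2}$. Also, $K_j$ is the intersection of $\mathbb B$ with a strict or weak sublevel set of $f$, so it has size $(3N,b)$. Apply Theorem 2.4 to each $K_j$ and merge the dictionaries. For a given $\boldsymbol x$, the least admissible $j$ yields the first claim.

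Write $R=R(\boldsymbol x)$. Comparison with an optimal expansion of $\boldsymbol x$ shows that $\|\boldsymbol c_\mu\|_{\ell_1}\le R+\mu R^2/2$. Thus $\boldsymbol\Psi\boldsymbol c_\mu-\boldsymbol x$ lies in both $\ker\boldsymbol A'$ and $(2R+\mu R^2/2)\,P(\boldsymbol\Psi,1)$. Fact 3.1, with $T=P(\boldsymbol\Psi,1)$ and $t^2=10L$, completes the proof. □

Exact recovery by $f$ requires about $\delta$ measurements [5]. With $\mu\le1/R(\boldsymbol x)$, the dual-smoothed program of [1] therefore reaches error $\varepsilon$ at an overhead of $O(\varepsilon^{-2}bL^2)$.

### 3.2 Every bounded estimate is compressible

Many useful regularizers never recover the signal exactly. The next result covers them as well, because it makes no assumption about the signal.

**Theorem 3.4 (A representer theorem with a short dictionary).** *Let $f$ be closed, proper, and convex, with size $(N,b)$, and let $m\ge1$. There is a dictionary $\boldsymbol\Psi$ with at most $3Nb^2$ atoms, depending only on $f$ and $m$, for which the following holds with probability at least $1-\mathrm e^{-8m}$. For every loss $\ell$ and every $\boldsymbol z$ with $\|\boldsymbol z\|\le6\sqrt m$, any estimate (1) with $\|\hat{\boldsymbol x}\|\le2$ satisfies*
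$$\|\hat{\boldsymbol x}\|_{\boldsymbol\Psi}\le R_m:=C\sqrt{bLm}.$$

*Proof.* We may assume that $\operatorname{dom}f$ meets $2\mathbb B$. Let $t_0$ be the minimum of $f$ on $2\mathbb B$. Consider the compact convex sets
$$K_t:=\{\boldsymbol y\in2\mathbb B:f(\boldsymbol y)\le t\}\quad(t\ge t_0),\qquad K^s:=K_{t_0}\cap s\mathbb B\quad(s_0\le s\le2),$$
where $s_0:=\operatorname{dist}(\mathbf 0,K_{t_0})$. They form a chain that begins with the single point $K^{s_0}$ and passes through $K^2=K_{t_0}$.

In each family, the width is nondecreasing and concave in the parameter. By compactness, it is right-continuous. Hence the width varies continuously along the chain, starting from $0$.

If some member of the chain has width $16\sqrt m$, call it $K$. Otherwise, set $K:=2\mathbb B\cap\operatorname{dom}f$, which then has width at most $16\sqrt m$ by monotone convergence. In both cases $K$ has size $(3N,b)$. Theorem 2.4, applied to $K/2$, gives a dictionary with $K\subset P(\boldsymbol\Psi,R_m)$. It remains to show that $\hat{\boldsymbol x}\in K$, which is automatic in the second case.

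In the first case, apply Fact 3.2 with $\rho=2$ and $t=4\sqrt m$. Except with probability $\mathrm e^{-8m}$, every admissible $\boldsymbol z$ equals $\boldsymbol A\boldsymbol y$ for some $\boldsymbol y\in K$. This point has zero loss, so
$$f(\hat{\boldsymbol x})\le f(\hat{\boldsymbol x})+\ell(\boldsymbol A\hat{\boldsymbol x}-\boldsymbol z)\le f(\boldsymbol y).$$
If $K=K_t$, it follows that $\hat{\boldsymbol x}\in K$. If $K=K^s$, then $f(\boldsymbol y)=t_0\le f(\hat{\boldsymbol x})$. Equality then holds throughout the display, so $\boldsymbol y$ also solves (1). The least-norm rule gives $\|\hat{\boldsymbol x}\|\le\|\boldsymbol y\|\le s$, and again $\hat{\boldsymbol x}\in K$. □

### 3.3 Matching an arbitrary regularizer

Given Gaussian measurements $\boldsymbol z'=\boldsymbol A'\boldsymbol x+\boldsymbol e'\in\mathbb R^{m'}$, define the sparse estimate
$$\tilde{\boldsymbol x}:=\boldsymbol\Psi\tilde{\boldsymbol c},\qquad\tilde{\boldsymbol c}\in\arg\min\{\|\boldsymbol A'\boldsymbol\Psi\boldsymbol c-\boldsymbol z'\|:\|\boldsymbol c\|_{\ell_1}\le R\}.\tag{5}$$
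The following oracle inequality is standard.

**Lemma 3.5 (Error of the sparse estimate).** *Suppose that $\boldsymbol\Psi$ has $M$ atoms, $R,t\ge1$, and $\boldsymbol x\in\mathbb B$. If $m'\ge C\varepsilon^{-2}R^2(\log(2M)+t^2)$, then with probability at least $1-2\mathrm e^{-t^2}$,*
$$\|\tilde{\boldsymbol x}-\boldsymbol x\|\le\operatorname{dist}(\boldsymbol x,P(\boldsymbol\Psi,R))+\varepsilon+2\|\boldsymbol e'\|/\sqrt{m'}.$$

*Proof.* By Fact 3.1, the quantities $\|\boldsymbol A'(\boldsymbol p-\boldsymbol x)\|/\sqrt{m'}$ and $\|\boldsymbol p-\boldsymbol x\|$ differ by at most $\varepsilon/2$ for all $\boldsymbol p\in P(\boldsymbol\Psi,R)$. For each such $\boldsymbol p$, optimality gives $\|\boldsymbol A'(\tilde{\boldsymbol x}-\boldsymbol x)\|\le\|\boldsymbol A'(\boldsymbol p-\boldsymbol x)\|+2\|\boldsymbol e'\|$. Combine these inequalities. □

**Theorem 3.6 (Universality of sparse recovery).** *Let $f$, $m$, and $\boldsymbol\Psi$ be as in Theorem 3.4, and use $R=R_m$ in (5). Fix $\varepsilon\in(0,1)$ and*
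$$m'\ge C\,\varepsilon^{-2}\,b\,m\log^2(bN).$$
*For each $\boldsymbol x\in\mathbb B$, the following holds with probability at least $1-2\mathrm e^{-8m}-N^{-10}$. For every loss and every noise vector with $\|\boldsymbol e\|\le\sqrt m$, any estimate (1) from $\boldsymbol z=\boldsymbol A\boldsymbol x+\boldsymbol e$ satisfies*
$$\|\tilde{\boldsymbol x}-\boldsymbol x\|\le\|\hat{\boldsymbol x}-\boldsymbol x\|+\varepsilon+2\|\boldsymbol e'\|/\sqrt{m'}.$$

*Proof.* Gaussian concentration gives $\|\boldsymbol A\boldsymbol x\|\le5\sqrt m$, except with probability $\mathrm e^{-8m}$. Then $\|\boldsymbol z\|\le6\sqrt m$. If $\|\hat{\boldsymbol x}\|\le2$, Theorem 3.4 places $\hat{\boldsymbol x}$ in $P(\boldsymbol\Psi,R_m)$. If $\|\hat{\boldsymbol x}\|>2$, the point $\mathbf 0\in P(\boldsymbol\Psi,R_m)$ is closer to $\boldsymbol x$ than $\hat{\boldsymbol x}$ is. In either case,
$$\operatorname{dist}(\boldsymbol x,P(\boldsymbol\Psi,R_m))\le\|\hat{\boldsymbol x}-\boldsymbol x\|.$$
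Apply Lemma 3.5 with $t^2=10L$. □

Once the dictionary is known, no solver for $f$ is needed. On the event in Lemma 3.5, the set $\boldsymbol A'P(\boldsymbol\Psi,R_m)/\sqrt{m'}$ has diameter $O(R_m)$. Hence $O(\varepsilon^{-2}bLm)$ Frank–Wolfe steps [24] solve (5) with an additional error of at most $\varepsilon$. Each step selects one atom.

## 4 The optimal time–data tradeoff

This section bounds the best sample size available at a given program size, and then works out two examples.

### 4.1 A formula for symmetric models

Let $\boldsymbol x$ be a random unit vector, independent of $\boldsymbol A$. Define $m^\star(N,b)$ as the least $m$ for which some estimator (1), with $f$ of size $(N,b)$ and $\boldsymbol z=\boldsymbol A\boldsymbol x$, achieves $\|\hat{\boldsymbol x}-\boldsymbol x\|\le1/2$ with probability at least $1/2$. The regularizer may depend on the law of $\boldsymbol x$. For $M\ge1$, set
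$$\tau(M):=\sup\big\{\|\mathbb E[\varphi(\boldsymbol x)\,\boldsymbol x]\|:\ 0\le\varphi\le M,\ \mathbb E\varphi(\boldsymbol x)=1\big\}.$$
This is the largest norm of a conditional mean of $\boldsymbol x$ on a randomized event of probability $1/M$.

We call the model *symmetric* if two conditions hold. First, $\boldsymbol x=\boldsymbol V\boldsymbol x_0$, with $\boldsymbol V$ Haar distributed in a compact subgroup of $\mathrm O(d)$. Second, the stabilizer of $\boldsymbol x_0$ fixes only multiples of $\boldsymbol x_0$. Uniformly random sparse sign vectors and rank-one tensors, normalized, are examples.

**Theorem 4.1 (Size versus samples).** *For every random unit vector $\boldsymbol x$,*
$$m^\star(N,b)\ge\frac{c}{bL\,\tau(13Nb^2)^2}.$$
*If the model is symmetric and $N\ge CM/\tau(M)^2$, then*
$$m^\star(N,b)\le\frac{CL}{\tau(M)^2},$$
*and an estimator of the form (5) attains this bound.*

*Proof.* Suppose that an estimator succeeds with $m$ measurements. Take $\boldsymbol\Psi$ from Theorem 3.4. With probability at least $1/2-2\mathrm e^{-8}>0.49$, we have both $\|\hat{\boldsymbol x}-\boldsymbol x\|\le1/2$ and $\|\hat{\boldsymbol x}\|_{\boldsymbol\Psi}\le R_m$. Then $\langle\boldsymbol x,\hat{\boldsymbol x}\rangle\ge1/2$, so some signed atom has inner product at least $1/(2R_m)$ with $\boldsymbol x$.

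There are at most $6Nb^2$ signed atoms. One of them therefore has this property on an event of probability at least $1/(13Nb^2)$. Conditioning on that event gives $\tau(13Nb^2)\ge1/(2R_m)$, which is the lower bound.

For the upper bound, write $\tau=\tau(M)$. Choose an admissible $\varphi$ for which $\boldsymbol a:=\mathbb E[\varphi(\boldsymbol x)\boldsymbol x]$ has norm at least $\tau/2$. For a fixed $\boldsymbol y$ in the orbit, consider
$$\mathbb E_{\boldsymbol V}\big[\varphi(\boldsymbol V^{-1}\boldsymbol y)\,\boldsymbol V\boldsymbol a\big].$$
By invariance of Haar measure, the stabilizer of $\boldsymbol y$ fixes this vector, so it is a multiple of $\boldsymbol y$. Since $\boldsymbol V^{-1}\boldsymbol y$ has the law of $\boldsymbol x$, its inner product with $\boldsymbol y$ is $\|\boldsymbol a\|^2$. The vector therefore equals $\|\boldsymbol a\|^2\boldsymbol y$.

Draw independent copies $\boldsymbol V_1,\dots,\boldsymbol V_J$. Use the atoms $\boldsymbol V_j\boldsymbol a/\|\boldsymbol a\|$ and the coefficients $c_j:=\varphi(\boldsymbol V_j^{-1}\boldsymbol y)/(J\|\boldsymbol a\|)$. Then $\mathbb E\boldsymbol\Psi\boldsymbol c=\boldsymbol y$, and
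$$\mathbb E\|\boldsymbol c\|_{\ell_1}\le\frac2\tau,\qquad\mathbb E\|\boldsymbol\Psi\boldsymbol c-\boldsymbol y\|^2\le\frac{\mathbb E\varphi^2}{J\|\boldsymbol a\|^2}\le\frac{4M}{J\tau^2}.$$
Take $J=\lceil1280M/\tau^2\rceil$. By Markov's inequality and Fubini's theorem, some realization of $\boldsymbol\Psi$ satisfies
$$\mathbb P\{\operatorname{dist}(\boldsymbol x,P(\boldsymbol\Psi,40/\tau))\le1/4\}\ge0.9.$$
Apply Lemma 3.5 with $\varepsilon=1/4$ and $t=2$. The estimator is an instance of (1) in which $f$ is the indicator of $P(\boldsymbol\Psi,40/\tau)$. This function needs only $J+2\le N$ local constraints on at most two forms each. □

Thus $\tau^{-2}$ gives the optimal sample size for symmetric models, up to factors of $b$ and $L$ and a change in the size budget by a factor of order $b^2\tau^{-2}$.

### 4.2 Example: Rank-one matrices

Let $\boldsymbol x=\boldsymbol\theta_1\otimes\dots\otimes\boldsymbol\theta_q$, with independent factors uniform on the unit sphere of $\mathbb R^n$. This model is symmetric under $\mathrm O(n)^q$. Let $\beta_p$ be the $L^p$ norm of one coordinate of $\boldsymbol\theta_1$, where $p\ge2$.

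Write $\boldsymbol x=\boldsymbol\theta_1\otimes\boldsymbol x'$, and split a tensor $\boldsymbol v$ into slices $\boldsymbol v_1,\dots,\boldsymbol v_n$. Rotation invariance and Minkowski's inequality give
$$\|\langle\boldsymbol x,\boldsymbol v\rangle\|_{L^p}\le\beta_p\Big(\sum_i\|\langle\boldsymbol x',\boldsymbol v_i\rangle\|_{L^p}^2\Big)^{1/2}.$$
By induction, the left side is at most $\beta_p^q\|\boldsymbol v\|$. Hölder's inequality now yields
$$\tau(M)\le M^{1/p}\beta_p^q.\tag{6}$$

For matrices, take $q=2$ and $p=\log M$. Since $\beta_p\le C\sqrt{p/n}$, Theorem 4.1 gives $m^\star(N,b)\ge cn^2/(bL^3)$. This is a recovery counterpart of the width bounds in [13, 14], and we include it to check sharpness.

The Schatten 1-norm has $b=2n$ and recovers $\boldsymbol x$ exactly from $m=O(n)$ measurements with high probability [4]. By the lower bound, estimator (5) with any dictionary of polynomial size needs $\Omega(n^2/\log^3n)$ measurements. The factor $b$ in Theorem 3.6 is therefore necessary up to logarithms.

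### 4.3 Example: Rank-one tensors of high order

When the order $q$ grows, the two bounds in Theorem 4.1 meet on the exponential scale.

**Corollary 4.2 (An exact tradeoff curve).** *Consider the rank-one tensor model, with $d=n^q$. Let $n,q\to\infty$, with $\log n=o(q)$ and $\log b=o(q)$. Suppose that $(2\log N)/(nq)\to\nu\in(0,\infty)$. Then*
$$\frac1q\log m^\star(N,b)\longrightarrow\log\frac1{1-\mathrm e^{-\nu}}.$$

*Proof.* Put $t:=1-\mathrm e^{-\nu}$. The hypotheses give $bL=\mathrm e^{o(q)}$, and $N\ge d$ eventually. A coordinate of $\boldsymbol\theta_1$ has density $\mathrm e^{o(n)}(1-s^2)^{(n-3)/2}$ on $[-1,1]$.

For the lower bound, take $p=\kappa n$ with $\kappa=t/(1-t)$. The function $r^\kappa(1-r)$ is largest on $[0,1]$ at $r=t$, so
$$\beta_p^p\le\big(t^\kappa(1-t)\big)^{n/2}\mathrm e^{o(n)}.$$
For $M=13Nb^2$, we have $M^{1/p}=(1-t)^{-q/(2\kappa)}\mathrm e^{o(q)}$. Inequality (6) gives $\tau(M)\le t^{q/2}\mathrm e^{o(q)}$. Hence $m^\star\ge t^{-q}\mathrm e^{-o(q)}$.

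For the upper bound, fix $t'\in(0,t)$. Let $1/M$ be the probability that the first entry of $\boldsymbol x$ is at least $(t')^{q/2}$. Conditioning on this event shows that $\tau(M)\ge(t')^{q/2}$. The event occurs whenever every factor has first coordinate at least $\sqrt{t'}$, so
$$M\le(1-t')^{-nq/2}\mathrm e^{o(nq)}.$$
Since $N=(1-t)^{-nq/2}\mathrm e^{o(nq)}$, the condition $N\ge CM/\tau(M)^2$ holds eventually. Theorem 4.1 gives $m^\star\le(t')^{-q}\mathrm e^{o(q)}$. Let $t'\uparrow t$. □

The limit decreases strictly and continuously in $\nu$. In this model, more data permit a smaller convex program along the whole curve, and no regularizer of the same size improves on the exponent achieved by sparse recovery.

## A Additional proofs

This appendix proves the two lemmas used in Section 2.

### A.1 Proof of Lemma 2.2

Choose $\boldsymbol u_0\in\operatorname{relint}Q$, and replace $U$ by the affine hull of $Q$.

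For a local constraint, replace $S_i$ by $\Phi_i(Q)$. This leaves $Q$ unchanged and places $\Phi_i(\boldsymbol u_0)$ in $\operatorname{relint}S_i$ [25, Thm. 6.6].

For a matrix constraint, let $\boldsymbol v\in\ker\Phi_i(\boldsymbol u_0)$. The affine function $\boldsymbol v^T\Phi_i(\boldsymbol u)\boldsymbol v$ is nonnegative on $Q$ and vanishes at a relative interior point. It therefore vanishes on $Q$. It follows that $\Phi_i(\boldsymbol u)\boldsymbol v=\mathbf 0$ on $Q$, and hence on $U$. We may thus compress the constraint to the range of $\Phi_i(\boldsymbol u_0)$, dropping it if that range is trivial. After compression, $\Phi_i(\boldsymbol u_0)$ is positive definite.

Now $\Phi_i(\boldsymbol u_0)\in\operatorname{relint}S_i$ for every $i$, and $h(\boldsymbol g)$ is finite. Strong duality holds with attainment [25, Thms. 16.3 and 16.4]. Writing $h_{S_i}$ for the support function of $S_i$, we obtain multipliers $\boldsymbol\xi_i$ such that
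$$h(\boldsymbol g)-\langle\boldsymbol g,\pi(\boldsymbol u)\rangle=\sum_i\big(h_{S_i}(\boldsymbol\xi_i)-\langle\boldsymbol\xi_i,\Phi_i(\boldsymbol u)\rangle\big)\qquad\text{for all }\boldsymbol u\in U.$$
Each summand is an affine function of $\Phi_i(\boldsymbol u)$ that is nonnegative on $S_i$. For a matrix constraint, finiteness forces $h_{S_i}(\boldsymbol\xi_i)=0$ and $-\boldsymbol\xi_i\succeq\mathbf 0$.

The admissible tuples $(\lambda_{i,\boldsymbol g})_i$ form a nonempty closed convex subset of a finite-dimensional space. This correspondence has a closed graph because $h$ is continuous. Selecting the tuple of least Euclidean norm gives a Borel function of $\boldsymbol g$. □

### A.2 Proof of Lemma 2.3

We use the following consequence of Lieb's theorem.

**Fact A.1 (Trace exponential bound [20, Cor. 3.3]).** *For a fixed symmetric matrix $\boldsymbol H_0$ and a random symmetric matrix $\boldsymbol X$,*
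$$\mathbb E\operatorname{tr}\exp(\boldsymbol H_0+\boldsymbol X)\le\operatorname{tr}\exp\big(\boldsymbol H_0+\log\mathbb E\,\mathrm e^{\boldsymbol X}\big).$$

Set $\boldsymbol H:=\sum_jg_j\boldsymbol T_j-\frac12\sum_j\boldsymbol T_j^2$. Since $\log\mathbb E\,\mathrm e^{g_j\boldsymbol T_j}=\boldsymbol T_j^2/2$, applying Fact A.1 once for each coordinate gives $\mathbb E\operatorname{tr}\mathrm e^{\boldsymbol H}\le k$. The assumption $\mathbb E\boldsymbol F\preceq\mathbf I$ gives
$$\mathbb E\operatorname{tr}(\boldsymbol F\boldsymbol H)\ge\frac12\sum_j\|\boldsymbol T_j\|_{\mathrm F}^2.$$
On the other hand, nonnegativity of the matrix relative entropy implies
$$\operatorname{tr}(\boldsymbol F\boldsymbol H)\le\operatorname{tr}(\boldsymbol F\log\boldsymbol F)-\operatorname{tr}\boldsymbol F+\operatorname{tr}\mathrm e^{\boldsymbol H}.$$

To bound the entropy term, use $\log(\Lambda\|\boldsymbol g\|)\le\log(\Lambda^2d)+\|\boldsymbol g\|/(\Lambda d)$. Since $\mathbb E\operatorname{tr}\boldsymbol F\le k$ and $\operatorname{tr}\boldsymbol F\le k\Lambda\|\boldsymbol g\|$,
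$$\mathbb E\operatorname{tr}(\boldsymbol F\log\boldsymbol F)\le k\log(\Lambda^2d)+\frac{k\,\mathbb E\|\boldsymbol g\|^2}{d}=k\log(\Lambda^2d)+k.$$
Combining the last three displays, we conclude that
$$\sum_j\|\boldsymbol T_j\|_{\mathrm F}^2\le2k\log(\mathrm e^2\Lambda^2d)\le4k\log(\mathrm e\Lambda d).\qquad\square$$
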